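# Attainable vorticities in the boundary control of planar steady Navier-Stokes flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which vorticity fields can be approximated by steady Navier-Stokes flows in a bounded planar Lipschitz domain with a given inflow, no-slip walls and a do-nothing outlet. The control is a Dirichlet datum, unrestricted in size and direction, on an arbitrarily short smooth arc. For every viscosity, inflow and outflow rate we prove that *(i)* the attainable vorticities are dense in $L^2$ of the whole domain, and *(ii)* on each closed smooth Jordan subdomain, their uniform closure consists exactly of the continuous functions obeying the maximum and minimum principles. Both statements fail for the Stokes equations, and the analogue of the second fails in $C^1$. In particular, the optimal value of the vorticity minimization problem tends to zero with the penalty parameter. This has a price: if a straight inlet carrying a normal inflow meets a straight wall at a right angle, with nonzero shear at the corner, then enstrophy $\varepsilon$ requires a kinetic energy exponentially large in $1/\varepsilon$.

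## 1 Introduction

The squared $L^2$ norm of the vorticity, or enstrophy, has been a standard cost functional in flow control since the work of Abergel and Temam [1]. Existence theorems and optimality systems describe its minimizers, but do not say how far the cost can be lowered. In this paper we answer that question for planar steady flows with unconstrained controls on a small part of the boundary.

Our setting is the one of Manzoni, Quarteroni and Salsa [20], where a bypass graft is modeled by a velocity control on the wall of a vessel with a do-nothing outlet. For small inflows and controls, they prove existence of an optimal control and derive first order conditions, both for the enstrophy and for a velocity tracking functional. We drop the smallness assumptions and study the set of all vorticities that the control can produce.

For the Stokes equations these vorticities are harmonic. With inertia, at any Reynolds number, we show that every square integrable function is an $L^2(\Omega)$ limit of vorticities of controlled flows. The flows solve the unforced equations exactly and satisfy all boundary conditions. For uniform approximation on a closed Jordan subdomain, the maximum principle is the only obstruction (Theorem 5.1 and Corollary 5.2). In $C^1$ further obstructions appear (Proposition 6.4).

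It follows that the unpenalized enstrophy has infimum zero. The two functionals of [20] are then in conflict: in a channel with a right-angled inlet and a parabolic inflow, driving the enstrophy to zero makes every velocity tracking error grow exponentially (Proposition 6.2).

Dirichlet control of the steady Navier-Stokes equations was analyzed in [11]. Vorticity reduction is studied in [5, 14], and other measures of vortices are proposed in [16]. The do-nothing condition gives no energy estimate [12] and may allow several solutions [17]. For this reason [10, 20] restrict the size of the data, while [23], in the unsteady case, strengthens the tracking norm. None of these works describes the attainable vorticities.

For the unsteady equations, global controllability with no-slip walls was recently proved in [13, 19]. Those results concern the state at one instant of a time-dependent flow, and do not produce steady flows.

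Several ideas in our proof have earlier sources. Enlarging the domain and carrying vorticity with a large potential flow come from Coron's return method [6]. Glass and Horsin [9] construct such flows by Runge's theorem. The role of first integrals in elliptic equations with large drift is studied in [4]. The closest steady constructions we know are [15, 25], where a strong potential strain in a disc makes the vorticity nearly constant along its streamlines, with no wall condition on the velocity. To our knowledge, neither arbitrary vorticity targets nor the description of the uniform closure has been treated before.

Section 2 formulates the problem. Section 3 solves the state equation in a thin layer along the boundary, where arbitrary data become small. Section 4 controls the linear vorticity equation in the rest of the domain. Section 5 joins the two solutions by a fixed point argument. Section 6 gives the consequences for optimal control and the limits of the approximation.

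## 2 Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, not necessarily simply connected. Up to finitely many points, $\partial\Omega$ is the disjoint union of $\Gamma_{in},\Gamma_w,\Gamma_c,\Gamma_{out}$, each a finite union of open arcs. We assume that $\Gamma_{out}\neq\emptyset$ and that $\Gamma_c$ contains a $C^\infty$ arc. Given $\nu>0$ and $\mathbf v_{in}\in H^{1/2}_{00}(\Gamma_{in})^2$, the state system is

$$
\begin{cases}
-\nu\Delta\mathbf v+(\mathbf v\cdot\nabla)\mathbf v+\nabla\pi=\mathbf 0,\quad \operatorname{div}\mathbf v=0&\text{in }\Omega\\
\mathbf v=\mathbf v_{in}&\text{on }\Gamma_{in}\\
\mathbf v=\mathbf u&\text{on }\Gamma_c\\
\mathbf v=\mathbf 0&\text{on }\Gamma_w\\
\pi\mathbf n-\nu\,\partial_n\mathbf v=\mathbf 0&\text{on }\Gamma_{out}.
\end{cases}\tag{2.1}
$$

A weak solution is a pair $(\mathbf v,\pi)\in H^1(\Omega)^2\times L^2(\Omega)$, with $\operatorname{div}\mathbf v=0$ and the stated Dirichlet traces, such that

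$$
\int_\Omega\big(\nu\nabla\mathbf v:\nabla\boldsymbol\varphi+(\mathbf v\cdot\nabla)\mathbf v\cdot\boldsymbol\varphi-\pi\operatorname{div}\boldsymbol\varphi\big)=0\tag{2.2}
$$

for all $\boldsymbol\varphi\in H^1(\Omega)^2$ vanishing on $\partial\Omega\setminus\Gamma_{out}$.

For $Q\in\mathbb R$, let $\mathcal F_Q$ be the set of pairs $(\mathbf v,\mathbf u)$ such that $\mathbf u\in H^1_0(\Gamma_c)^2$, $\mathbf v$ is the velocity of a weak solution, and $\int_{\Gamma_{out}}\mathbf v\cdot\mathbf n=Q$. Prescribing $Q$ prevents the control from simply draining the inflow. We do not assume that $\mathbf u$ determines $\mathbf v$. The functionals of [20] are, for $\tau\ge0$,

$$
\tilde J_1=\frac12\int_\Omega|\operatorname{curl}\mathbf v|^2+\frac\tau2\int_{\Gamma_c}|\nabla\mathbf u|^2,\qquad
\tilde J_2=\frac12\int_\Omega|\mathbf v-\mathbf z_d|^2+\frac\tau2\int_{\Gamma_c}|\nabla\mathbf u|^2 .
$$

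Here $\operatorname{curl}\mathbf v=\partial_1v_2-\partial_2v_1$. We write $\mathbf a^\perp=(-a_2,a_1)$, so that $\operatorname{curl}\nabla^\perp\psi=\Delta\psi$. The set of *attainable vorticities* is

$$\mathcal W_Q=\{\operatorname{curl}\mathbf v:(\mathbf v,\mathbf u)\in\mathcal F_Q\}.$$

We call $K$ an *observation set* if it is a finite, possibly empty, union of disjoint closed Jordan domains with smooth boundary. Following Lebesgue [18], $f\in C(K)$ is *monotone* if

$$\min_{\partial G}f\le f\le\max_{\partial G}f\quad\text{in }G$$

for every nonempty open set $G\subset K$. For $f\in C(\Omega)$ we require this for every $G\Subset\Omega$.

We shall repeatedly use the equation

$$\Delta\omega=\mathbf b\cdot\nabla\omega\tag{2.3}$$

with a bounded drift $\mathbf b$, and the following facts [8, Chaps. 8, 9]. Weak solutions satisfy interior $W^{2,8}$ estimates and the comparison principle. On a smooth bounded domain $Y$, Lipschitz Dirichlet data determine a unique solution in $H^1(Y)\cap C(\overline Y)$. Its $H^1$ norm is bounded in terms of $\|\mathbf b\|_\infty$ and the Lipschitz norm of the data. The operator $\Delta+\mathbf b\cdot\nabla$ maps $H^2\cap H^1_0(Y)$ onto $L^2(Y)$. If $\operatorname{div}\mathbf b=0$, integration by parts shows that every $H^1$ solution satisfies

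$$\int_Y\omega\,(\Delta\chi+\mathbf b\cdot\nabla\chi)=\int_{\partial Y}\omega\,\partial_n\chi\qquad\forall\chi\in H^2\cap H^1_0(Y).\tag{2.4}$$

Finally, let $Y$ be a Jordan domain with analytic boundary and let $z_*\in Y$. A Riemann map $\zeta$ of $Y$ onto the unit disc, with $\zeta(z_*)=0$, extends conformally across $\partial Y$. We call $s+i\theta=-\log\zeta$, with $\theta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, the *cylinder coordinates* of $Y$. Thus $\partial Y=\{s=0\}$ and $z_*$ corresponds to $s=+\infty$. If $\mathbf b=\nabla^\perp\psi$ locally, equation (2.3) keeps its form in these coordinates, with the same $\psi$.

## 3 Analysis of the state problem near the boundary

Dividing $\mathbf v$ by $\nu$ and $\pi$ by $\nu^2$, we take $\nu=1$ in the proofs of Sections 3–5.

Choose an open arc $\gamma$ whose closure lies in the smooth part of $\Gamma_c$. Displace the boundary outward by a small smooth function that is positive exactly on $\gamma$. This gives a Lipschitz domain $\tilde\Omega\supset\Omega$. Fix $z_*\in\tilde\Omega\setminus\overline\Omega$ and set $\tilde\Gamma_D=\partial\tilde\Omega\setminus\Gamma_{out}$.

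Let $\mathbf V\in H^1(\tilde\Omega)^2$ be the Stokes flow with the following Dirichlet data. They equal $\mathbf v_{in}$ on $\Gamma_{in}$ and vanish on $\Gamma_w\cup(\Gamma_c\setminus\gamma)$. On $\Gamma_{out}$ they are Lipschitz and compactly supported, with flux $Q$. On the new boundary arc they are smooth and compactly supported, and make the total flux zero. We use only these boundary values and the fact that $\mathbf V$ is solenoidal and smooth in the interior.

Let $C_0$ be such that

$$\|\boldsymbol\varphi\|_{L^4(\tilde\Omega)}\le C_0\|\nabla\boldsymbol\varphi\|_{L^2(\tilde\Omega)}\quad\text{if }\boldsymbol\varphi=\mathbf 0\text{ on }\tilde\Gamma_D,\tag{3.1}$$

and put $C_1=2C_0+1$, $C_2=4C_1+2$, $\delta_0=(C_1C_2^2)^{-1}$.

Let $B\Subset\tilde\Omega$ be an analytic Jordan domain containing $z_*$. Define

$$\Sigma=\partial B,\qquad L=\tilde\Omega\setminus\overline B,\qquad\|\mathbf v\|_*=\|\mathbf v\|_{L^4(L)}+\|\nabla\mathbf v\|_{L^2(L)}.$$

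On $\Sigma$, the normal $\mathbf n$ points out of $L$, and $\mathbf t=\mathbf n^\perp$. In the cylinder coordinates of $B$, set

$$O=\{-d<s<0\},\qquad B_1=\overline B\cup O,\qquad\Sigma_1=\partial B_1 .$$

We fix $d>0$ so small that $B_1\Subset\tilde\Omega$ is an analytic Jordan domain and

$$\|\nabla\chi\|_{L^4(O)}\le\tfrac12\|\Delta\chi\|_{L^2(O)}\qquad\forall\chi\in H^2\cap H^1_0(O).\tag{3.2}$$

This is possible because, on the flat strip, $\|D^2\chi\|_2=\|\Delta\chi\|_2$ and $\|\nabla\chi\|_2\le d\|\Delta\chi\|_2$. The Sobolev inequality on cells of size $d$ then gives $\|\nabla\chi\|_4\le Cd^{1/2}\|\Delta\chi\|_2$, and the conformal factor is bounded above and below near $\Sigma$.

Write $\mathbf V=\nabla^\perp\psi_V$ in $B_1$. The next lemma solves the state equation in $L$, allowing small errors $m$ and $e$ in the stream function and the vorticity on $\Sigma$. As in [20, Thm. 3.3], the proof is a contraction argument. Here the smallness will come from the area of $L$.

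**Lemma 3.1.** *Let $0<\delta\le\delta_0$ and $\|\mathbf V\|_*\le\delta$. There exist $r>0$ and a continuous map $(m,e)\mapsto(\mathbf v_L,k)$ from*

$$\mathcal M=\{(m,e):\|m\|_{H^{3/2}(\Sigma)}\le r,\ \|e\|_{L^2(\Sigma)}\le r\}$$

*into a bounded subset of $H^1(L)^2\times H^{1/2}(\Sigma)$, with the following properties.*

*(i) The field $\mathbf v_L$ is solenoidal, equals $\mathbf V$ on $\tilde\Gamma_D$, has flux $Q$ through $\Gamma_{out}$, and satisfies $\|\mathbf v_L\|_*\le C_2\delta\le1$. Moreover,*

$$\int_L\big(\nabla\mathbf v_L:\nabla\boldsymbol\varphi+(\mathbf v_L\cdot\nabla)\mathbf v_L\cdot\boldsymbol\varphi\big)=0$$

*for all solenoidal $\boldsymbol\varphi\in H^1(L)^2$ vanishing on $\tilde\Gamma_D\cup\Sigma$.*

*(ii) In $O$ we have $\mathbf v_L=\nabla^\perp\psi_L$, with $\psi_L=\psi_V+m$ on $\Sigma$. The traces of $\psi_L$ and $\omega_L=\operatorname{curl}\mathbf v_L$ on $\Sigma_1$ are bounded continuous maps from $\mathcal M$ into $C^3(\Sigma_1)$.*

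*(iii) For all $\chi\in H^2\cap H^1_0(O)$,*

$$\int_O\omega_L(\Delta\chi+\mathbf v_L\cdot\nabla\chi)=\int_\Sigma(k+e)\,\partial_n\chi+\int_{\Sigma_1}\omega_L\,\partial_n\chi.\tag{3.3}$$

*Proof.* Let $X$ be the space of solenoidal fields in $H^1(L)^2$ that vanish on $\tilde\Gamma_D$ and are tangent to $\Sigma$. Give it the norm

$$\|\boldsymbol\varphi\|_X^2=\|\nabla\boldsymbol\varphi\|_{L^2(L)}^2+\beta\|\boldsymbol\varphi\|_{L^2(\Sigma)}^2 .$$

For $\beta$ large, $\|\boldsymbol\varphi\|_{L^4(L)}\le2C_0\|\boldsymbol\varphi\|_X$. Otherwise, letting $\beta\to\infty$ and using compactness, we would find a field vanishing on $\tilde\Gamma_D\cup\Sigma$ with $\|\boldsymbol\varphi\|_4=1$ and $\|\nabla\boldsymbol\varphi\|_2\le1/(2C_0)$. Its extension by zero would contradict (3.1). Fix such a $\beta$, so that $\|\boldsymbol\varphi\|_*\le C_1\|\boldsymbol\varphi\|_X$.

Let $Em=\nabla^\perp\chi_m$, where $m\mapsto\chi_m\in H^2(L)$ is a bounded linear extension supported near $\Sigma$. We seek $\mathbf v_L=\mathbf V+Em+\mathbf w$, with $\mathbf w\in X$, such that for all $\boldsymbol\varphi\in X$

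$$(\mathbf w,\boldsymbol\varphi)_X=-\int_L\nabla(\mathbf V+Em):\nabla\boldsymbol\varphi-\int_L(\mathbf v_L\cdot\nabla)\mathbf v_L\cdot\boldsymbol\varphi+\langle e+\mathbf n\cdot\partial_tEm,\boldsymbol\varphi\cdot\mathbf t\rangle_\Sigma .\tag{3.4}$$

The tangential derivative is taken in $H^{-1/2}(\Sigma)$.

Choose $r$ so that $\|Em\|_*\le\delta$ and the last term is bounded by $\delta\|\boldsymbol\varphi\|_X$. If $\|\mathbf w\|_X\le4\delta$, then $\|\mathbf v_L\|_*\le C_2\delta$. The right side of (3.4) therefore has norm at most $3\delta+C_1C_2^2\delta^2\le4\delta$, and its Lipschitz constant in $\mathbf w$ is at most $2C_1^2C_2\delta\le1/2$. The contraction principle gives a solution depending continuously on $(m,e)$.

Fields in $X$ have zero flux through $\Gamma_{out}$, so (i) follows. In $O$ they have a stream function vanishing on $\Sigma$. Together with interior regularity for the steady Navier-Stokes equations [7, Chap. IX], this gives (ii).

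Since $\mathbf v_L$ is smooth near $\Sigma_1$, a partition of unity reduces (iii) to functions $\chi$ vanishing near $\Sigma_1$. Then $\boldsymbol\varphi=\nabla^\perp\chi$, extended by zero, belongs to $X$, and $\boldsymbol\varphi\cdot\mathbf t=\partial_n\chi$. For every $\mathbf v\in H^1(L)^2$,

$$\int_L\big(\nabla\mathbf v:\nabla\boldsymbol\varphi+(\mathbf v\cdot\nabla)\mathbf v\cdot\boldsymbol\varphi\big)=\int_O\operatorname{curl}\mathbf v\,(\Delta\chi+\mathbf v\cdot\nabla\chi)+\langle\mathbf n\cdot\partial_t\mathbf v,\partial_n\chi\rangle_\Sigma.\tag{3.5}$$

For smooth $\mathbf v$ this follows by integration by parts from

$$(\mathbf v\cdot\nabla)\mathbf v=\tfrac12\nabla|\mathbf v|^2+(\operatorname{curl}\mathbf v)\mathbf v^\perp,\qquad\operatorname{curl}\mathbf v=\mathbf t\cdot\partial_n\mathbf v-\mathbf n\cdot\partial_t\mathbf v,$$

and the general case follows by density. On $\Sigma$ we have $\mathbf n\cdot\partial_t\mathbf w=-\mathbf w\cdot\partial_t\mathbf n$. Hence (3.4) and (3.5) give (3.3) with

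$$k=-\beta\,\mathbf w\cdot\mathbf t+\mathbf w\cdot\partial_t\mathbf n-\mathbf n\cdot\partial_t\mathbf V\in H^{1/2}(\Sigma).\qquad\square$$

## 4 The vorticity equation with a large potential drift

Let $\mathcal H$ be the space of functions that are harmonic in $B_1\setminus\{z_*\}$, smooth up to $\Sigma_1$, and zero on $\Sigma_1$. Adding $\nabla^\perp\Psi$, with $\Psi\in\mathcal H$, to a velocity does not change its curl, but it changes the drift in (2.3). We use this freedom in two ways.

### 4.1 Moving Dirichlet data to an interior curve

Let $T\Subset B$ be an analytic Jordan domain containing $z_*$. In this subsection $(s,\theta)$ are the cylinder coordinates of $T$. Fix $s_0>0$ so that they are defined, within $B$, for $s>-3s_0$. Fix $S>0$ and put $D=\{s>S\}\cup\{z_*\}$.

Let $\vartheta(s)$ be smooth, equal to $1$ for $s\ge-s_0$ and to $0$ for $s\le-2s_0$. For integers $N\ge1$, define

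$$\Phi_N=2\vartheta(s)e^{Ns}\sin N\theta+R_N\in\mathcal H .$$

Here $R_N$ solves the Poisson problem in $B_1$, with zero boundary values, that cancels the Laplacian of the first term in $\{-2s_0\le s\le-s_0\}$. Then $R_N\to0$ in $C^2(\overline B_1)$, and $\Phi_N\to0$ in $C^2$ on compact subsets of $B_1\setminus\overline T$.

As $N\to\infty$, these flows carry boundary values from $\partial D$ to $\partial T$.

**Lemma 4.1.** *Let $N\to\infty$ along a sequence. Let $\mathbf b_N$ be uniformly bounded solenoidal fields in $B_1\setminus\overline D$, and let $q_N$ be uniformly Lipschitz functions on $\mathbb T$ converging uniformly to $q$. Suppose that $\omega_N$ is continuous up to $\partial D$ and*

$$\Delta\omega_N=(\mathbf b_N+\nabla^\perp\Phi_N)\cdot\nabla\omega_N\ \text{ in }B_1\setminus\overline D,\qquad|\omega_N|\le A,\qquad\omega_N(S,\theta)=q_N(\theta).$$

*Then, along a subsequence, $\mathbf b_N\to\mathbf b$ weakly\* and $\omega_N\to\omega_\infty$ locally uniformly in $B_1\setminus\overline T$. The limit solves (2.3) there and extends continuously to $\partial T$, with $\omega_\infty(0,\theta)=q(\theta)$.*

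*Proof.* Interior estimates give the convergence, even in $C^1_{loc}$, and the limit equation. It remains to identify the boundary values. On $(-s_0,S)\times\mathbb T$ the equation reads

$$\mathcal L_N\omega_N:=\Delta\omega_N-(\mathbf U+\mathbf b_N')\cdot\nabla\omega_N=0,\qquad\mathbf U=2Na\,(-\cos N\theta,\sin N\theta),\quad a=e^{Ns}.$$

The fields $\mathbf b'_N$ represent $\mathbf b_N+\nabla^\perp R_N$. They are solenoidal and uniformly bounded, and converge weakly\* to the field $\mathbf b'$ representing $\mathbf b$.

*Step 1. The rays along which the flow leaves $D$.* Fix $s'\in(0,S)$. For $\theta_*\in(2\pi/N)\mathbb Z$, consider the rectangle $s'<s<S$, $|\theta-\theta_*|<1/N$, and the function

$$h=N^2(\theta-\theta_*)^2+\frac1{1+N(s-s')}.$$

In this rectangle $U_\theta\,\partial_\theta h\ge0$ and $-U_s\ge Na$. Thus, for large $N$,

$$\mathcal L_Nh\le CN^2-\frac{N^2e^{Ns'}}{(1+NS)^2}<0 .$$

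On the three sides other than $s=S$ we have $h\ge1$. Comparison gives $|\omega_N-q_N(\theta_*)|\le2Ah+C/N$.

Put $\xi=\operatorname{dist}(N\theta,2\pi\mathbb Z)$. For each fixed $s\in(0,S)$, taking $s'=s/2$, we obtain

$$|\omega_N(s,\theta)-q(\theta)|\le2A\xi^2+o(1)\quad\text{uniformly in }\theta.\tag{4.1}$$

For $\xi\ge1$ this bound is trivial.

*Step 2. An adjoint solution.* Let $\mathsf K_0$ and $\mathsf K_1=-\mathsf K_0'$ be the modified Bessel functions, and set

$$M_N=N^{-1}e^{a\cos N\theta}\,\mathsf K_0(a),\qquad\mu_N=2a\,e^{a\cos N\theta}\,\mathsf K_1(a).$$

The function $M_N$ is the classical point source solution for a uniform stream, transplanted by a conformal map (see [3]). We use it as an oscillating test function in the sense of Tartar [22].

Since $\mathbf U=\nabla(-2a\cos N\theta)$ and $\partial_s^2\mathsf K_0(a)=N^2a^2\mathsf K_0(a)$, direct differentiation gives

$$\nabla M_N=a\,e^{a\cos N\theta}\big(\mathsf K_0(a)\cos N\theta-\mathsf K_1(a),\,-\mathsf K_0(a)\sin N\theta\big),$$

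$$\Delta M_N+\mathbf U\cdot\nabla M_N=0,\qquad2\nabla M_N+M_N\mathbf U=(-\mu_N,0).$$

Testing the equation with $GM_N$, where $G\in C_c^\infty((-s_0,S)\times\mathbb T)$, we get

$$\int\omega_N\big[M_N\Delta G-\mu_N\partial_sG+\mathbf b'_N\cdot\nabla(GM_N)\big]\,ds\,d\theta=0.\tag{4.2}$$

We recall [2, Sects. 9.6, 9.7] that $\mathsf K_0(a)=-\log a+O(1)$ and $a\mathsf K_1(a)\to1$ as $a\to0$. As $a\to\infty$, both functions equal $(\pi/(2a))^{1/2}e^{-a}(1+O(1/a))$.

For $-s_0<s<0$, the quantities $M_N$, $\nabla M_N$, $\mu_N$ are therefore uniformly bounded. They converge pointwise to $-s$, $(-1,0)$ and $2$. In particular, $\omega_N\nabla(GM_N)$ converges strongly in $L^1$ there. The part of (4.2) over $s<0$ thus tends to

$$\int_{s<0}\omega_\infty(\Delta\chi+\mathbf b'\cdot\nabla\chi),\qquad\chi=-sG .$$

For $s>0$, using $1-\cos\xi\ge\xi^2/5$, we have

$$M_N\le C/N,\qquad|\nabla M_N|\le C(a^{1/2}\xi+a^{-1/2})e^{-a\xi^2/5},\qquad0\le\mu_N\le Ca^{1/2}e^{-a\xi^2/5}.$$

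Consequently

$$\int_{\mathbb T}|\nabla M_N|\le Ca^{-1/2},\qquad\int_{\mathbb T}\mu_N\le C,\qquad\int_{\mathbb T}\mu_N\xi^2\le C/a .$$

For fixed $s>0$, the function $\mu_N$ has period $2\pi/N$, and its mean tends to $1$ by Laplace's method. By (4.1),

$$\int_{\mathbb T}\omega_N\,\mu_N\,\partial_sG\,d\theta\to\int_{\mathbb T}q\,\partial_sG\,d\theta .$$

By dominated convergence, the part of (4.2) over $s>0$ tends to $\int_{\mathbb T}qG(0,\theta)\,d\theta$. Hence

$$\int_{s<0}\omega_\infty(\Delta\chi+\mathbf b'\cdot\nabla\chi)=\int_{\mathbb T}q\,\partial_s\chi(0,\theta)\,d\theta.\tag{4.3}$$

*Step 3. The trace.* Let $Y=(-s_0/2,0)\times\mathbb T$. Let $\bar\omega\in H^1(Y)\cap C(\overline Y)$ solve (2.3) with drift $\mathbf b'$, and with data $q$ on $s=0$ and $\omega_\infty$ on $s=-s_0/2$.

The function $\omega_\infty$ belongs to $W^{2,8}$ near $s=-s_0/2$. By (4.3), (2.4) and a partition of unity,

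$$\int_Y(\omega_\infty-\bar\omega)(\Delta\chi+\mathbf b'\cdot\nabla\chi)=0$$

for every smooth $\chi$ vanishing on $\partial Y$. By density this holds on $H^2\cap H_0^1(Y)$. The operator is onto $L^2(Y)$, so $\omega_\infty=\bar\omega$. $\square$

### 4.2 Propagating values along level lines

Let $K\subset B\setminus\{z_*\}$ be an observation set, let $f\in C(K)$ be monotone, and let $A\ge1+\max_K|f|$. Given $\varepsilon\in(0,1)$, fix a real polynomial $p$ with $|p-f|\le\varepsilon$ on $K$.

**Lemma 4.2.** *For every $\Lambda>0$ there is $\Psi_1\in\mathcal H$, with $\|\Psi_1\|_{C^2(\Sigma)}\le\varepsilon/2$, having the following property. Suppose that $|\mathbf b|\le\Lambda$ in $K$ and that $\omega\in C(K)$ satisfies*

$$\Delta\omega=(\mathbf b+\nabla^\perp\Psi_1)\cdot\nabla\omega\ \text{ in }\operatorname{int}K,\qquad|\omega|\le A,\qquad|\omega-p|\le\varepsilon\ \text{ on }\partial K .$$

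*Then $|\omega-f|\le5\varepsilon$ in $K$.*

*Proof.* By Sard's theorem, choose regular values $c_0<\dots<c_n$ of both $p$ and $p|_{\partial K}$, with gaps at most $\varepsilon$ and with $p(K)\subset(c_0,c_n)$. Their level sets in $K$ consist of finitely many disjoint curves. Each is either a closed curve in $\operatorname{int}K$, or an arc meeting $\partial K$ only at its two ends, transversally. Denote the arcs by $\gamma_i$, and let $p_i$ be the value of $p$ on $\gamma_i$.

Fix a Jordan domain $B'\Subset B$ containing $K\cup\{z_*\}$. Since $\gamma_i$ is analytic, there is a conformal map $W_i=\phi_i+i\psi_i$, defined near $\gamma_i$, that sends it to a real segment. Let $Z_i$ be the preimage of a thin closed rectangle around this segment, with long sides $\psi_i=\pm\sigma$. We choose the $Z_i$ disjoint, contained in $B'\setminus\{z_*\}$, with short sides outside $K$, and with $|p-p_i|\le\varepsilon$ on $Z_i$.

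On $Z_i$ put

$$h_i=2\varepsilon+\frac{2A\psi_i^2}{\sigma^2}+\varepsilon\,\frac{\max\phi_i-\phi_i}{\max\phi_i-\min\phi_i}.$$

As $\nabla^\perp\psi_i=-\nabla\phi_i$, the function $\nabla^\perp\psi_i\cdot\nabla h_i$ has a positive lower bound. We can therefore fix $\lambda$ so large that

$$\Delta h_i-(\lambda\nabla^\perp\psi_i+\mathbf b')\cdot\nabla h_i\le0\quad\text{in }Z_i,\text{ whenever }|\mathbf b'|\le\Lambda+1.\tag{4.4}$$

The complement of $B'$ in the Riemann sphere, together with the $Z_i$, is a compact set. Its complement is connected and contains $z_*$. Apply Runge's theorem [21, Thm. 13.6] to a slightly larger compact set. It gives polynomials in $1/(z-z_*)$ that converge, with their derivatives, to $\lambda W_i$ on $Z_i$ and to zero outside $B'$.

Take the imaginary part of one of them, and subtract the harmonic function in $B_1$ with the same values on $\Sigma_1$. For a sufficiently accurate approximation this yields $\Psi_1\in\mathcal H$ with

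$$\|\Psi_1\|_{C^2(\Sigma)}\le\varepsilon/2,\qquad|\nabla\Psi_1-\lambda\nabla\psi_i|\le1\ \text{ on }Z_i .$$

The boundary of $K\cap Z_i$ lies in $\partial K\cup\{|\psi_i|=\sigma\}$, and there $|\omega-p_i|\le h_i$. By (4.4) and comparison, $|\omega-p|\le3\varepsilon$ on every $\gamma_i$.

The arcs $\gamma_i$ cut $K$ into finitely many Jordan domains. Let $G$ be one of them. The closed level curves have positive distance from $\partial G$, so a connected inner collar of $\partial G$ meets none of the chosen level sets. Hence $p(\partial G)\subset[c_j,c_{j+1}]$ for some $j$. The maximum principle for $\omega$ and the monotonicity of $f$ give, in $G$,

$$c_j-3\varepsilon\le\omega\le c_{j+1}+3\varepsilon,\qquad c_j-\varepsilon\le f\le c_{j+1}+\varepsilon .$$

The conclusion follows. $\square$

No bound on $\Psi_1$ between the sets $Z_i$ was needed, because the maximum principle does not depend on the size of the drift.

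### 4.3 Control of the linear equation

**Proposition 4.3.** *Let $K,f,A,\varepsilon$ be as in Section 4.2. Let $\mathcal B$ be a family of solenoidal fields in $B_1\setminus\{z_*\}$, uniformly bounded outside each neighborhood of $z_*$. Let $\mathcal K$ be a uniformly Lipschitz family of functions on $\Sigma$, bounded by $A$. Then there exist:*

- *an analytic Jordan domain $D\Subset B\setminus K$ containing $z_*$, of diameter less than $\varepsilon$;*
- *a function $\Psi\in\mathcal H$ with $\|\Psi\|_{C^2(\Sigma)}\le\varepsilon$;*
- *uniformly Lipschitz functions $q_k$ on $\partial D$, bounded by $A$, and depending continuously on $k\in\mathcal K$ in the supremum norms,*

*such that the following holds. If $\mathbf b\in\mathcal B$, $k\in\mathcal K$, and $\omega$ is continuous up to $\partial D$ and satisfies*

$$\Delta\omega=(\mathbf b+\nabla^\perp\Psi)\cdot\nabla\omega\ \text{ in }B_1\setminus\overline D,\qquad|\omega|\le A,\qquad\omega=q_k\ \text{ on }\partial D,$$

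*then $|\omega-k|\le\varepsilon$ on $\Sigma$ and $|\omega-f|\le5\varepsilon$ on $K$.*

*Proof. Step 1. Choice of $T$.* Let $\Lambda-1$ bound $\mathcal B$ on $K$, and take $\Psi_1$ from Lemma 4.2. Put $\Xi=\Sigma\cup\partial K$.

For $k\in\mathcal K$, let $g$ equal $k$ on $\Sigma$ and $p$ on $\partial K$. These functions have a common Lipschitz constant $\ell$. Let $\tilde k$ be the extension $x\mapsto\min_{y\in\Xi}(g(y)+\ell|x-y|)$, truncated at $\pm A$. It is $\ell$-Lipschitz and depends continuously on $k$.

Let $\Lambda'$ bound the fields $\mathbf b+\nabla^\perp\Psi_1$, for $\mathbf b\in\mathcal B$, on a neighborhood $\mathcal N\Subset B_1\setminus\{z_*\}$ of $\Xi$.

Join each component of $K$ to $\Sigma$ by a smooth slit in $B\setminus K$. Choose the slits disjoint, avoiding $z_*$, and straight and normal to $\Xi$ near their ends. Removing $K$ and the slits from $B$ leaves a simply connected domain $T_0$.

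Fix $R>0$ with $\Lambda'R\le1/14$, so small that two further conditions hold. First, $\mathcal N$ contains the $2R$-neighborhood of $\Xi$. Second, from every point of $\Xi$ other than a slit end, the open normal segment of length $2R$ pointing into $B\setminus K$ lies in $T_0$.

Next choose $\eta\in(0,R/2)$ such that

$$2(2A+\ell R)(2\eta/R)^{1/4}+2\ell\eta\le\varepsilon/2.\tag{4.5}$$

Take a finite $\eta$-dense set of points $x_i\in\Xi$, none of them a slit end. Let $I_i$ be the closed part of the normal segment at distances between $\eta$ and $\eta+R$ from $x_i$. Let $x_i'$ be its end nearest to $x_i$.

A suitable sublevel set of the modulus of the Riemann map of $T_0$ is an analytic Jordan domain $T\Subset T_0$ containing $z_*$ and all the $I_i$. Use this $T$ in Section 4.1, with $S$ so large that $\operatorname{diam}D<\varepsilon$. Set

$$q_k(S,\theta)=\tilde k(0,\theta),\qquad\Psi=\Psi_1+\Phi_N .$$

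*Step 2. The estimate on $\Xi$.* We claim that, for all large $N$, every solution in the statement satisfies $|\omega-\tilde k|\le\varepsilon$ on $\Xi$.

Otherwise there are counterexamples $(\mathbf b_N,k_N,\omega_N)$ with $N\to\infty$. Along a subsequence, $\tilde k_N$ converges uniformly to an $\ell$-Lipschitz function $\tilde k$. Lemma 4.1 gives a limit $\omega_\infty$ outside $T$, equal to $\tilde k$ on $\partial T$. It solves (2.3) with a drift bounded by $\Lambda'$ in $\mathcal N$.

Use polar coordinates $(\varrho,\alpha)$ centered at $x_i'$, with $\alpha\in(0,2\pi)$ measured from $I_i$. The function $h=\varrho^{1/4}\sin(\alpha/3+\pi/6)$ satisfies

$$\tfrac12\varrho^{1/4}\le h\le\varrho^{1/4},\qquad\Delta h\le-\tfrac7{288}\varrho^{-7/4},\qquad|\nabla h|\le\tfrac13\varrho^{-3/4}.$$

Since $\Lambda'R\le1/14$ and $I_i\subset T$, it is a supersolution in $\{\varrho<R\}\setminus\overline T$. The quantity $|\omega_\infty-\tilde k(x_i')|$ is at most $2A$ on $\varrho=R$, and at most $\ell\varrho$ on $\partial T$. Therefore, in that set,

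$$|\omega_\infty-\tilde k(x_i')|\le2(2A+\ell R)R^{-1/4}h .$$

Every point of $\Xi$ lies outside $\overline T$ and within $2\eta$ of some $x_i'$. By (4.5), $|\omega_\infty-\tilde k|\le\varepsilon/2$ on $\Xi$. This contradicts uniform convergence on $\Xi$ and proves the claim.

*Step 3. Conclusion.* Increase $N$ until $\|\Phi_N\|_{C^2(\Sigma)}\le\varepsilon/2$ and $|\nabla\Phi_N|\le1$ on $K$. The estimate on $\Sigma$ is contained in Step 2. The estimate on $K$ follows from Step 2 and Lemma 4.2, with $\mathbf b+\nabla^\perp\Phi_N$ in place of $\mathbf b$. $\square$

## 5 Existence of a control with prescribed vorticity

We can now prove the main result.

**Theorem 5.1.** *Let $\Omega\subset\mathbb R^2$ and its boundary decomposition be as in Section 2. Let $\nu>0$, $\mathbf v_{in}\in H^{1/2}_{00}(\Gamma_{in})^2$ and $Q\in\mathbb R$ be arbitrary. Let $K\subset\Omega$ be an observation set, $f\in C(K)$ a monotone function, and $\omega_d\in L^2(\Omega)$. For every $\varepsilon>0$ there is $(\mathbf v,\mathbf u)\in\mathcal F_Q$, with $\mathbf u\in C_c^\infty(\Gamma_c)^2$, such that*

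$$\|\operatorname{curl}\mathbf v-f\|_{C(K)}+\|\operatorname{curl}\mathbf v-\omega_d\|_{L^2(\Omega\setminus K)}<\varepsilon .$$

*Proof.* We may assume that $\omega_d\in C_c(\mathbb R^2)$ and $\varepsilon<1$. It suffices to obtain the bound $C\varepsilon$, with $C$ depending only on $\tilde\Omega$.

*Step 1. The layer.* Choose $\delta\le\delta_0$ with $C_2\delta\le\varepsilon$. Add to $K$ finitely many disjoint closed discs in $\tilde\Omega\setminus K$, one centered at $z_*$, so that the union covers all of $\tilde\Omega$ except a set of small area. Join the pieces by arcs in $\tilde\Omega$, without forming cycles. A thin neighborhood of the resulting set gives an analytic Jordan domain $B\Subset\tilde\Omega$ containing them all.

We can thus arrange that

$$K\cup\{z_*\}\subset B,\qquad\|\mathbf V\|_*\le\delta,\qquad\|\omega_d\|_{L^2(L)}\le\varepsilon .$$

Fix $d$ and $r$ as in Section 3. From now on $(s,\theta)$ are the cylinder coordinates of $B$. Let $P_n$ denote Fourier truncation on $\Sigma$ to the modes $|j|\le n$.

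*Step 2. The set for the fixed point.* The functions $k$ of Lemma 3.1 are bounded in $H^{1/2}(\Sigma)$. Choose $n_1$ so that, for all of them,

$$\|k-P_{n_1}k\|_{L^2(\Sigma)}\le r/2.\tag{5.1}$$

Let $\mathcal K$ be the family of these truncations. Choose $A$ so that $A-1$ bounds $|f|$, $|\omega_d|$, all functions in $\mathcal K$, and all traces $|\omega_L|$ on $\Sigma_1$. Define the closed convex set

$$\mathcal C=\mathcal M\times\{\varpi\in L^2(B_1):|\varpi|\le A\}.$$

For $(m,e,\varpi)\in\mathcal C$, solve

$$\Delta\psi_0=\varpi\ \text{ in }B_1,\qquad\psi_0=\psi_L\ \text{ on }\Sigma_1 .$$

The solutions are bounded in $W^{2,8}(B_1)\subset C^{1,3/4}(\overline B_1)$. Hence the functions $g=(\psi_V-\psi_0)|_\Sigma$ form a precompact subset of $H^{3/2}(\Sigma)$. Choose $n_2$ so that, for all of them,

$$\|g-P_{n_2}g\|_{H^{3/2}(\Sigma)}\le r/2.\tag{5.2}$$

Set

$$H=\hat g_0\,\frac{s+d}{d}+\sum_{0<|j|\le n_2}\hat g_j\,\frac{\sinh j(s+d)}{\sinh jd}\,e^{ij\theta}.$$

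Then $H\in\mathcal H$ and $H=P_{n_2}g$ on $\Sigma$. The fields $\nabla^\perp(\psi_0+H)$ form a family $\mathcal B$ as required in Proposition 4.3.

*Step 3. The fixed point.* Enlarge $K$ to an observation set $K'\subset B\setminus\{z_*\}$ by adding finitely many small disjoint closed discs. Choose them so that $\omega_d$ oscillates by at most $\varepsilon$ on each, and

$$2A\,|B\setminus K'|^{1/2}\le\varepsilon.\tag{5.3}$$

On each new disc, define $f$ as the value of $\omega_d$ at its center. The extended function is monotone.

Apply Proposition 4.3 to $K'$, with a tolerance $\varepsilon'\le\varepsilon$ so small that

$$\overline D\cap\overline\Omega=\emptyset,\qquad\|\Psi\|_{H^{3/2}(\Sigma)}\le r/2,\qquad\varepsilon'|\Sigma|^{1/2}\le r/2.\tag{5.4}$$

The domain $D$ and the function $\Psi$ are now fixed.

Given $(m,e,\varpi)\in\mathcal C$, put $\psi=\psi_0+H+\Psi$ and solve the linear problem

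$$\Delta\omega=\nabla^\perp\psi\cdot\nabla\omega\ \text{ in }B_1\setminus\overline D,\qquad\omega=\omega_L\ \text{ on }\Sigma_1,\qquad\omega=q_{P_{n_1}k}\ \text{ on }\partial D.\tag{5.5}$$

Extend $\omega$ by zero in $D$, and define

$$\mathcal T(m,e,\varpi)=\big((\psi-\psi_V)|_\Sigma,\ \omega|_\Sigma-k,\ \omega\big).$$

The maximum principle gives $|\omega|\le A$. Proposition 4.3 then gives

$$|\omega-P_{n_1}k|\le\varepsilon'\ \text{ on }\Sigma,\qquad|\omega-f|\le5\varepsilon'\ \text{ on }K'.\tag{5.6}$$

On $\Sigma$ we have $\psi-\psi_V=P_{n_2}g-g+\Psi$. By (5.1), (5.2), (5.4) and (5.6), $\mathcal T$ maps $\mathcal C$ into itself.

The drifts in (5.5) are uniformly bounded and the data are uniformly Lipschitz, so $\omega$ is bounded in $H^1(B_1\setminus\overline D)$. The functions $g$ are precompact in $H^{3/2}(\Sigma)$, and the functions $k$ in $L^2(\Sigma)$. Hence $\mathcal T(\mathcal C)$ is precompact.

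If the inputs converge in $\mathcal C$, then $\varpi$ converges in $L^8$, so $\psi_0$ converges in $W^{2,8}$. The drifts and boundary data in (5.5) therefore converge uniformly. Compactness and uniqueness for (5.5) show that $\mathcal T$ is continuous. By Schauder's theorem it has a fixed point.

*Step 4. The two flows agree in $O$.* At the fixed point, $\Delta\psi=\omega$ in $B_1\setminus\overline D$. Moreover $\psi=\psi_L$ on $\Sigma\cup\Sigma_1$, while $\omega=k+e$ on $\Sigma$ and $\omega=\omega_L$ on $\Sigma_1$.

Let $\chi=\psi-\psi_L\in H^2\cap H_0^1(O)$, so that $\Delta\chi=\omega-\omega_L$. Apply (2.4) to $\omega$ in $O$ and subtract (3.3). The boundary terms cancel, and $\nabla^\perp\psi\cdot\nabla\chi=\mathbf v_L\cdot\nabla\chi$. By (3.2),

$$\|\Delta\chi\|_2^2=-\int_O\Delta\chi\;\mathbf v_L\cdot\nabla\chi\le\|\Delta\chi\|_2\|\mathbf v_L\|_4\|\nabla\chi\|_4\le\tfrac12\|\Delta\chi\|_2^2 .$$

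Thus $\chi=0$. Setting $\mathbf v=\mathbf v_L$ in $L$ and $\mathbf v=\nabla^\perp\psi$ in $B_1\setminus\overline D$ defines a solenoidal field in $H^1(\tilde\Omega\setminus\overline D)^2$.

*Step 5. The state system.* Let $\boldsymbol\varphi$ be a solenoidal test field for (2.2), extended by zero to $\tilde\Omega$. In the simply connected domain $B_1$, write $\boldsymbol\varphi=\nabla^\perp\chi$, with $\chi=0$ near $\overline D$. Choose $\vartheta\in C_c^\infty(B_1)$ equal to $1$ near $\overline B$, and split

$$\boldsymbol\varphi=\nabla^\perp(\vartheta\chi)+\big(\boldsymbol\varphi-\nabla^\perp(\vartheta\chi)\big).$$

The momentum equation holds against the first part by (5.5) and the computation (3.5), now without a boundary term. It holds against the second part by Lemma 3.1(i).

Since $\Gamma_{out}\ne\emptyset$, the divergence maps the test space of (2.2) onto $L^2(\Omega)$; see the proof of [20, Lemma 3.1]. Hence there is a pressure $\pi\in L^2(\Omega)$ for which (2.2) holds. The inflow, wall and flux conditions follow from Lemma 3.1(i).

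Finally, $\mathbf u=\mathbf v|_{\Gamma_c}$ is supported in $\overline\gamma$. Near the ends of $\gamma$, the boundary of $\tilde\Omega$ is smooth and $\mathbf v$ vanishes on it. Interior and boundary regularity [7, Chap. IX] give $\mathbf u\in C_c^\infty(\Gamma_c)^2$.

*Step 6. The error.* By (5.6), $|\operatorname{curl}\mathbf v-f|\le5\varepsilon$ on $K$, and $|\operatorname{curl}\mathbf v-\omega_d|\le6\varepsilon$ on $K'\setminus K$. On $\Omega\cap(B\setminus K')$, the $L^2$ error is at most $\varepsilon$ by (5.3). On $L$ it is at most $\sqrt2\,C_2\delta+\varepsilon\le3\varepsilon$. $\square$

**Corollary 5.2.** *Under the assumptions of Section 2, for all $\nu$, $\mathbf v_{in}$ and $Q$:*

*(i) $\mathcal W_Q$ is dense in $L^2(\Omega)$;*

*(ii) for every observation set $K\subset\Omega$, the closure of $\mathcal W_Q|_K$ in $C(K)$ is the set of monotone functions on $K$;*

*(iii) if $\Omega$ is simply connected, the closure of $\mathcal W_Q$ for locally uniform convergence is the set of monotone functions on $\Omega$.*

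*Proof.* For (i), take $K=\emptyset$. Every attainable vorticity is smooth in $\Omega$ and solves $\nu\Delta\omega=\mathbf v\cdot\nabla\omega$, so it is monotone. Monotonicity passes to uniform limits. Together with Theorem 5.1 this proves (ii). For (iii), exhaust $\Omega$ by closed smooth Jordan domains. $\square$

**Remark 5.3.** *For the Stokes equations, all three closures contain only harmonic functions. The convective term is thus essential to Corollary 5.2, however large $\nu$ is.*

## 6 Consequences for the optimal control problem

We first determine the limit of the optimal value as the penalty vanishes.

**Corollary 6.1.** *Under the assumptions of Section 2, $j(\tau)=\inf_{\mathcal F_Q}\tilde J_1$ is finite for every $\tau\ge0$, and*

$$\lim_{\tau\to0}j(\tau)=j(0)=0 .$$

*If $\Gamma_w\neq\emptyset$ and $(\mathbf v_{in},Q)\ne(\mathbf 0,0)$, the infimum for $\tau=0$ is not attained.*

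*Proof.* Take $K=\emptyset$ and $\omega_d=0$ in Theorem 5.1, keep the resulting pair fixed, and let $\tau\to0$. This proves the first assertion.

If $\operatorname{curl}\mathbf v=0$, then $v_1-iv_2$ is holomorphic. Its extension by zero across a piece of $\Gamma_w$ is an $H^1$ solution of the Cauchy-Riemann equations. Hence $\mathbf v=\mathbf 0$, which forces $\mathbf v_{in}=\mathbf 0$ and $Q=0$. $\square$

The next estimate shows what a small enstrophy costs. It applies, for instance, to a parabolic inflow in a rectangular inlet.

**Proposition 6.2.** *Suppose that near the origin $\Omega$ is the quadrant $\{x_1>0,x_2>0\}$, with the horizontal side in $\Gamma_w$ and the vertical side in $\Gamma_{in}$. Suppose that there $\mathbf v_{in}=(g(x_2),0)$, with $g\in C^1$, $g(0)=0$ and $g'(0)\ne0$. Then there is $c>0$ such that every $(\mathbf v,\mathbf u)\in\mathcal F_Q$ satisfies*

$$\|\operatorname{curl}\mathbf v\|_{L^2(\Omega)}^2\ge\frac{c}{\log(2+\|\mathbf v\|_{L^2(\Omega)})}.$$

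*Proof.* After rescaling, the assumptions hold in $\{|z|<2\}$. Let $\omega=\operatorname{curl}\mathbf v$ and $F=v_1-iv_2$, so that $\partial_{\bar z}F=-i\omega/2$. For $\lambda\ge1$, consider in the quadrant

$$E_\lambda(z)=(1-i\lambda z^2)^{-2}\exp\Big(i\lambda\log\frac{1+z^2}{1-z^2}\Big),$$

where the logarithm has imaginary part in $(0,\pi)$. This function is holomorphic and satisfies $|E_\lambda|\le(1+\lambda^2|z|^4)^{-1}$. For $|z|\ge1$ we also have $|E_\lambda|\le e^{-\pi\lambda/2}$.

Let $\vartheta\in C_c^\infty(\{|z|<2\})$ equal $1$ for $|z|\le1$. Apply Green's formula to $\vartheta F(z)E_\lambda(z+\eta(1+i))$ and let $\eta\downarrow0$. This gives

$$\Big|\int_0^2g(y)\vartheta(iy)E_\lambda(iy)\,dy\Big|\le C\lambda^{-1/2}\|\omega\|_2+Ce^{-\pi\lambda/2}\|\mathbf v\|_2 .$$

Substitute $t=\lambda y^2$. By dominated convergence, $\lambda$ times the integral on the left tends to

$$\frac{g'(0)}2\int_0^\infty\frac{e^{-2it}}{(1+it)^2}\,dt=-\frac{i\,g'(0)}2\int_0^\infty\frac{e^{-2\sigma}}{(1+\sigma)^2}\,d\sigma\ne0 .$$

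The equality follows by rotating the contour to $t=-i\sigma$. Thus, for some $c_1>0$ and all large $\lambda$,

$$c_1\lambda^{-1}\le C\lambda^{-1/2}\|\omega\|_2+Ce^{-\pi\lambda/2}\|\mathbf v\|_2 .$$

Take $\lambda=C'\log(2+\|\mathbf v\|_2)$, with $C'$ large and independent of $\mathbf v$. The last term is then at most $c_1/(2\lambda)$, and the estimate follows. $\square$

**Remark 6.3.** *In this geometry, $\tilde J_1\to0$ forces $\tilde J_2\to\infty$ exponentially in $1/\tilde J_1$, for every target $\mathbf z_d$. Moreover, in any geometry, Corollary 5.2(i) has no analogue for the velocity. Strong $L^2$ limits preserve the distributional Navier-Stokes equations, so $\inf\tilde J_2>0$, even for $\tau=0$, unless $\mathbf z_d$ solves them in $\Omega$.*

Finally, the uniform norm in Corollary 5.2(ii) cannot be replaced by the $C^1$ norm. The proof is a rescaling argument of Zalcman type [24].

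**Proposition 6.4.** *Let $Y\Subset\Omega$ be a disc. Suppose that $\omega_n\in\mathcal W_Q$ converge to $f$ in $C^1(\overline Y)$, and that $\nabla f\ne\mathbf 0$ on $\overline Y$. Then either $f$ is the vorticity of a steady Navier-Stokes flow in $Y$, or $\nabla^\perp P\cdot\nabla f=0$ for some nonconstant harmonic function $P$ in $Y$.*

*Proof.* Write the corresponding velocities as $\mathbf v_n=\nabla^\perp\chi_n+\mathbf F_n$, where $\Delta\chi_n=\omega_n$ in $Y$ and $\chi_n=0$ on $\partial Y$. The first terms converge in $C^1(\overline Y)$. The fields $\mathbf F_n$ have zero divergence and curl.

Let $m_n$ be the maximum of $\operatorname{dist}(x,\partial Y)^2|\mathbf F_n(x)|$ over $\overline Y$. If $m_n$ has a bounded subsequence, normal families give the first alternative.

Otherwise $m_n\to\infty$. Let the maximum be attained at $x_n$, at distance $d_n$ from $\partial Y$, and set

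$$\mathbf G_n(y)=\frac{\mathbf F_n(x_n+d_ny)}{|\mathbf F_n(x_n)|}.$$

Along a subsequence, $x_n$ and $d_n$ converge, and the rescaled discs converge to a disc or half-plane $\Pi$. The fields $\mathbf G_n$ converge locally uniformly to a field $\mathbf G$ with zero divergence and curl, such that

$$|\mathbf G(0)|=1,\qquad|\mathbf G(y)|\le\operatorname{dist}(y,\partial\Pi)^{-2}.$$

Test the vorticity equation with $\phi((x-x_n)/d_n)$, where $\phi\in C_c^\infty(\Pi)$. Since $\nabla\omega_n$ is bounded and $d_n|\mathbf F_n(x_n)|=m_n/d_n\to\infty$, we obtain

$$\int\mathbf G_n(y)\cdot(\nabla\omega_n)(x_n+d_ny)\,\phi(y)\,dy\to0 .$$

If $\lim d_n>0$, the stream function of $\mathbf G$ gives the second alternative.

If $d_n\to0$, then $\Pi$ is a half-plane and $\mathbf G$ is orthogonal to the fixed nonzero vector $\nabla f(\lim x_n)$. The holomorphic function $G_1-iG_2$ then takes values in a line, so it is constant. This contradicts its decay and $|\mathbf G(0)|=1$. $\square$

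Steady Navier-Stokes flows are real analytic in the interior, so in either alternative some level arc of $f$ is analytic. For a smooth, nowhere analytic $g$, the monotone function $x_2-g(x_1)$ is therefore a uniform limit of attainable vorticities on $\overline Y$, but not a $C^1$ limit.

## Conclusions

For planar steady flows with an unconstrained Dirichlet control on a smooth arc, we have identified the closure of the attainable vorticities in $L^2(\Omega)$, and in the uniform norm on closed smooth Jordan subdomains. Neither closure depends on the viscosity, the inflow, the outflow rate or the length of the control arc. In vorticity minimization, a positive optimal value is therefore due entirely to the penalty or to constraints on the control.

The proof gives no upper bound on the control, and it does not show that the constructed states are unique or stable. It uses the scalar maximum principle and conformal maps, and makes no claim in three dimensions.
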